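# The Optimal Cost of Noisy Ratings in Online Collaborative Filtering on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a content-rich recommendation system there are at least as many items as users, and an access graph determines who may see what. Banerjee, Sanghavi and Shakkottai showed that if one view reveals an item's value, every user can be served well at a cost set by the makespan of the graph. Real ratings are noisy, and a typical item receives too few of them to be estimated reliably.

We determine, for every content-rich access graph and up to universal constants, what can be achieved with noisy ratings. With $T$ visits per user, the optimal error for the worst-off user is $\Theta(\min\{1,\sqrt{\kappa(G)/T}\})$. Here $\kappa(G)$ is a new combinatorial parameter, the *list makespan*. No logarithmic factor is hidden, so the result identifies exactly the graph families on which a bounded number of visits per user suffices. The list makespan exceeds the makespan by at most a constant factor and an additive logarithm of the inverse-degree load, but it is not determined by these two quantities.

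## 1. Introduction

A platform that recommends fresh content must learn its quality from the people to whom it is shown. Banerjee, Sanghavi and Shakkottai (2014), henceforth BSS, isolated three features of this task. Content is about as plentiful as views. Its values have no structure. Each user can see only part of it, as specified by an access graph. They asked when every user can nevertheless be served well, and gave guarantees in terms of the makespan $d^*(G)$ and the inverse-degree load $Z_{\max}(G)$.

Their results assume that one view, or a fixed number of views, reliably identifies the valuable items. Under random ratings this assumption fails. A user who follows many items will find that some poor ones have had a run of good ratings. The usual remedy is to sample every item logarithmically often, which a content-rich system cannot afford.

The alternative is to give extra ratings only to promising items. Those ratings must come from the items' neighbors, who may be needed elsewhere. An item that is mediocre for most of its neighbors may still be the best available to one of them. We determine the cost of these conflicts on every graph, with two qualitative conclusions:

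- *One hidden good item is the hardest case.* Serving every user under arbitrary values costs only a constant factor more than doing so when all items but one are identical.
- *Noise requires more of the graph than balanced loads.* An item must be able to recruit further users as the evidence for it grows. Bounded makespan and large item degrees do not ensure this.

### 1.1 Summary of Contributions

1. *A characterization for every graph.* The number of visits per user needed to reach a small error $\varepsilon$ is $\Theta(\kappa(G)/\varepsilon^2)$ (Theorems 1 and 2).
2. *A threshold for good recommendation.* If $T\gg\kappa(G)$, every user earns nearly her optimal reward. If $1\le T\ll\kappa(G)$, some user who has access to a perfect item earns almost nothing (Theorem 3 and Corollary 1).
3. *The price of noise.* We show that $d^*\le\kappa= O(d^*+\log Z_{\max})$. Both extremes occur on graphs with bounded makespan, the same item degrees and the same $Z_{\max}$ (Proposition 1).

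Our algorithm is explicit for any given prior on the values. The prior-free algorithm comes from the minimax theorem, and we make no claim of computational efficiency. The constants are universal but large.

## 2. The Finite-Population Setting with Noisy Ratings

Logarithms are to base 2. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $c,C$ denote such constants.

### 2.1 System Model

**Access Graph:** The known bipartite graph $G(N_U,N_I,E)$ joins $n_U$ users to $n_I$ items. We write $\mathcal N(\cdot)$ for neighborhoods and $d_j\ge1$ for the degree of item $j$. We call $G$ *content-rich* if $n_I\ge n_U$ and every user has at least two items.

The makespan $d^*(G)$ is the least possible maximum load when each item is assigned to a neighboring user. The inverse-degree load is $Z_{\max}(G)=\max_u\sum_{j\in\mathcal N(u)}1/d_j$.

**Visits and Ratings:** Each item has an arbitrary unknown value $V(j)\in[0,1]$. There are $Tn_U$ visits, each by an independent, uniformly random user. This is the order in which users appear under the Poisson visits of BSS, applied to a fixed batch of items. The visitor is shown one neighboring item $j$ and returns an independent Bernoulli$(V(j))$ rating.

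**Objective:** After the last visit, the algorithm names an item $\hat\jmath(u)\in\mathcal N(u)$ for each user. With $V^*(u)=\max_{j\in\mathcal N(u)}V(j)$, the optimal per-user error is
$$\varepsilon^*(G,T)=\inf_{\text{algorithms}}\ \sup_{V}\ \max_{u}\ \mathbb E\big[V^*(u)-V(\hat\jmath(u))\big].$$
As in BSS, the guarantee is in expectation, for the worst user and the worst values. Section 4.1 treats the reward earned during the visits.

### 2.2 The List Makespan

**Definition 1.** Let each user $v$ arrange her items in a list, with $j$ in position $\rho_v(j)\in\{1,2,\dots\}$. Let $\rho_{j,1}\le\dots\le\rho_{j,d_j}$ be the positions that item $j$ receives, and put $\rho_{j,r}=\rho_{j,d_j}$ for $r>d_j$. The *list makespan* is
$$\kappa(G)=\min_{\text{lists}}\ \max_{j\in N_I}\Big\{\rho_{j,1}+\sum_{r=1}^\infty\frac{\log\rho_{j,r}}{r^2}\Big\}.\tag{1}$$

Without the series, (1) is exactly $d^*(G)$. To interpret the series, note that an ordinary item accumulates odds $2^k$ in its favor with probability at most $2^{-k}$. A user can therefore promise her attention to any of her first $2^k$ items that does so. With $r$ users working on an item, its odds double in time proportional to $1/r$. Summing these times by parts gives the series, up to constants.

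**Theorem 1.** *For every content-rich access graph and every $T$,*
$$\varepsilon^*(G,T)\asymp\min\Big\{1,\sqrt{\kappa(G)/T}\Big\}.$$
*The upper bound holds for all access graphs.*

**Remarks:**

- A family of content-rich graphs admits every fixed accuracy with boundedly many visits per user if and only if $\kappa$ is bounded on it.
- On content-rich biregular graphs, $\kappa\asymp n_I/n_U$ by Proposition 1. Each user then does as well as if she faced only $n_I/n_U$ items, however large her neighborhood is.

*Proof Outline.* The lower bound is Theorem 2. For the upper bound, minimax duality lets us assume that a hidden user, a hidden item of hers, and the values are drawn from a known prior. We build a bounded potential of the posterior on the hidden edge. Its curvature is a quadratic form resembling the energy of an electrical network.

The sampling rate that an item needs is an effective resistance in this network. Sums of resistances are traces, so we can bound them by counting eigenvalues. The count is made on a doubly exponential sequence of scales. The main difficulty is to charge each user only a bounded amount over all scales together. Section 6 gives the complete proof.

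## 3. Converse Results

Both converses hold on every content-rich graph. They use only instances in which a single item differs from the others.

**Theorem 2.** *Let $0<\Delta\le1/4$. Suppose an algorithm gives every user error at most $\Delta/10$ whenever one item has value $\frac12\pm\Delta$ and the rest have value $\frac12$. Then $\kappa(G)\lesssim T\Delta^2$.*

Taking $\Delta=\min\{1/4,c\sqrt{\kappa/T}\}$ gives the lower bound in Theorem 1. Below the threshold the failure is much stronger.

**Theorem 3.** *Let $0<\delta\le1/2$. Suppose that whenever one item $j$ has value $1$ and the rest have value $\delta$, an algorithm achieves $\mathbb E V(\hat\jmath(u))\ge2\delta$ for all $u\in\mathcal N(j)$. Then $\kappa(G)\lesssim(T+1)\delta^{-1}\log(1/\delta)$.*

*Proof Outline.* We run the algorithm on identical items and record how often each user sees each item. Until the odds for $j$ exceed $2^k$, these frequencies can rise by at most a factor $2^k$ in the instance where $j$ is good. This limits how quickly the odds can grow. Rounding the frequencies produces lists that satisfy (1). The proofs are in Appendix A.

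## 4. Discussion and Extensions

### 4.1 Rewards and Competitive Ratios

Define a user's *average reward* as the expected total value of the items shown to her, divided by $T$.

**Corollary 1.** *Let the access graphs be content-rich.*

1. *Some algorithm gives every user average reward at least $V^*(u)-C(\kappa/T)^{1/3}$, for all $V$.*
2. *Along any sequence with $T\ge1$ and $T/\kappa\to0$, every algorithm has an instance in which a user with $V^*(u)=1$ has average reward $o(1)$.*

*Proof.* For the first part, we may assume $T\ge\kappa$. Apply Theorem 1 to the first $(\kappa/T)^{1/3}$ fraction of the visits, and show $\hat\jmath(u)$ thereafter.

For the second, let $\hat\jmath(u)$ be the item that $u$ would have been shown had she made a uniformly chosen visit. Then $\mathbb EV(\hat\jmath(u))$ is her average reward. Apply Theorem 3 with $\delta\to0$ slowly. ∎

Thus, for values bounded away from zero, the per-user competitive ratio tends to 1 when $T/\kappa\to\infty$.

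### 4.2 Evaluating the List Makespan

**Proposition 1.** *On content-rich graphs, $d^*\le\kappa\lesssim d^*+\log Z_{\max}$. Moreover, consider the following graphs on $n$ items, where $2m$ divides $n$ and a hub is a user adjacent to every item.*

1. *The items form pairs, each with one private user, and there are $m$ hubs. Then $\kappa\asymp\log(n/m)$.*
2. *The items form groups of $2m$, each completely joined to $m$ users of its own, and there is one hub. Then $\kappa\asymp1+(\log n)/m$.*

Both graphs have $d^*\le2$, all item degrees equal to $m+1$, and $Z_{\max}=n/(m+1)$. For $m\asymp\log n$, the first requires order $\log n$ visits per user and the second only a constant number.

## 5. Related Work

**Recommendation on Access Graphs:** The access-graph model, the worst-user objective and the roles of $d^*$ and $Z_{\max}$ are due to BSS. Their Section 5.1 allows $f$ ratings per item, but assumes that these determine the value within a fixed factor with certainty. Jia et al. (2023) study large volumes of short-lived items without an access graph.

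**Bandits with Overlapping Arm Sets:** The closest work is by Blanchard and Goyal (2025). For arbitrary overlapping arm sets, they attain the minimax value of the largest cumulative regret up to logarithmic factors. Their objective differs from ours. Their algorithm also starts by sampling each arm a number of times logarithmic in the system size, so it does not address a bounded number of visits. Yang et al. (2022) give gap-dependent regret bounds for agents with different arm sets. Scarlett et al. (2019) and Chen et al. (2022) identify the best arm of each overlapping group, the latter as the error probability vanishes. For a single arm set, logarithm-free bounds go back to Even-Dar et al. (2006) and Audibert and Bubeck (2009). We know of no earlier constant-factor characterization for general access graphs under noisy ratings.

**Information-Theoretic Analysis:** Comparing error with information gain is due to Russo and Van Roy (2016), whose treatment of linear bandits also uses a rank bound. Bubeck et al. (2015) combined this method with minimax duality, and Lattimore and Szepesvári (2019) extended it to general potentials. We use their framework. Weighting user–item pairs recalls the sleeping-experts reduction of Blum and Mansour (2007). Our resistance count is in the spirit of Foster (1949), and one part of our sampling rule is the allocation of Eisenberg and Gale (1959).

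## 6. Proof of the Performance Guarantee

### 6.1 Preliminary Lemmas

**Lemma 1.** *It suffices to prove $\varepsilon^*\lesssim T^{-1/2}$ for graphs that have lists with*
$$\rho_{j,1}=1,\qquad\sum_{r\ge1}r^{-2}\log\rho_{j,r}\lesssim1\qquad\text{for all }j.\tag{2}$$

*Proof.* Take optimal lists and replace each user by $L=\lceil\kappa\rceil$ copies. In copy $i$, cyclically shift the first $L$ entries by $i$, or the whole list if it is shorter. Every item is among the first $L$ entries of some list, so the new positions satisfy $\rho'_{j,r}\le r$ for $r\le L$. For $r>L$ they satisfy $\rho'_{j,r}\le\max\{L,\rho_{j,\lceil r/L\rceil}\}$. Hence
$$\sum_r\frac{\log\rho'_{j,r}}{r^2}\le\sum_r\frac{\log r}{r^2}+\sum_{q\ge2}\frac{L\log\rho_{j,q}}{(q-1)^2L^2}\lesssim1.$$
Assigning each visit to a random copy of the visitor simulates $T/L$ visits per user on the new graph. ∎

We assume (2) from now on, and fix $\eta=1/100$.

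Let $P\in\mathbb R^E$ be strictly positive. A function $\Phi$ has *curvature* $q$ at $P$ if, for some linear functional $\lambda$,
$$\Phi(P(1+f))\le\Phi(P)+\lambda(f)-q(f)\qquad\text{for all }f\in[-\tfrac12,1]^E.$$
Products of vectors are coordinatewise. Curvatures add, and a minimum of functions inherits the curvature of any function attaining it at $P$.

A *mass* is a nonzero linear function $\alpha$ of $P$ with nonnegative coefficients. Write $\langle\alpha\rangle=\alpha(Pf)/\alpha(P)$, which is a weighted average of the coordinates of $f$. Define
$$\alpha:\beta=\frac{\alpha\beta}{\alpha+\beta},\qquad \phi_L(\alpha,\beta)=\sum_{k\in\mathbb Z}2^{-\eta(|k|-L)_+}(\alpha:2^k\beta),\qquad w_L(\alpha,\beta)=2^{-\eta(|\log(\alpha/\beta)|-L)_+}.$$
Since $\alpha:\beta\le\alpha$, we have $0\le\phi_L(\alpha,\beta)\le C_1\max\{1,L\}\alpha$ for a universal $C_1$.

**Lemma 2.** *Let $\alpha,\beta,\beta_1,\beta_2,\dots$ be finitely many masses.*

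1. *$\alpha:\beta$ has curvature $\frac{\alpha^2\beta^2}{2(\alpha+\beta)^3}(\langle\alpha\rangle-\langle\beta\rangle)^2$.*
2. *$\phi_L(\alpha,\beta)$ has curvature $c\,w_L(\alpha,\beta)\,\alpha\,(\langle\alpha\rangle-\langle\beta\rangle)^2$.*
3. *If $\mu=(\sum_i\sqrt{\beta_i})^2$ and $\theta_i=\sqrt{\beta_i/\mu}$, then $\phi_L(\alpha,\mu)$ has curvature $c\,w_L(\alpha,\mu)\,\alpha\sum_i\theta_i(\langle\alpha\rangle-\langle\beta_i\rangle)^2$.*

*Proof.* For $\alpha'=\alpha(1+s)$ and $\beta'=\beta(1+s')$, direct calculation gives
$$\alpha':\beta'=\alpha:\beta+\frac{\alpha\beta^2s+\alpha^2\beta s'}{(\alpha+\beta)^2}-\frac{\alpha^2\beta^2(s-s')^2}{(\alpha+\beta)^2(\alpha'+\beta')}.\tag{3}$$
This proves part 1. Part 2 is a special case of part 3.

For part 3, put $\xi_i=\langle\beta_i\rangle$ and $\bar\xi=\sum_i\theta_i\xi_i$. The relative change of $\mu$ is $\bar\xi-D\in[-\frac12,1]$, where $D=\operatorname{Var}_\theta\sqrt{1+\xi}$ satisfies $\operatorname{Var}_\theta(\xi)/8\le D\le1/8$. By (3), every term $\alpha:2^k\mu$ lies below its linear approximation in $f$. The term with $2^k\mu/\alpha\in[1,2)$ has coefficient at least $w_L/2$. It lies below its approximation by at least
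$$\tfrac29\alpha D+\tfrac1{16}\alpha(\langle\alpha\rangle-\bar\xi+D)^2\gtrsim\alpha\big(\operatorname{Var}_\theta\xi+(\langle\alpha\rangle-\bar\xi)^2\big).\qquad∎$$

For nonnegative quadratic forms $M$ and $Q$, let $\operatorname{tr}(M|Q)$ be the sum of the eigenvalues of $M$ relative to $Q$. If $Q$ is singular and $M$ vanishes on its kernel, we work on the quotient. Restriction to a subspace does not increase this trace.

**Lemma 3.**

1. *If $M=\sum_i\lambda_i^2$ for linear functionals with $\lambda_i^2\le r_iQ$, then $\operatorname{tr}(M|Q)\le\sum_ir_i$. Equality holds for the least such $r_i$.*
2. *For $s>0$, we have $M\le sQ$ on a subspace of codimension at most $\operatorname{tr}(M|Q)/s$.*
3. *Given nonempty index sets $\mathcal Z_v$ and positive weights $m_z,r_z$, put*
$$D=\sum_v\frac{(\sum_{z\in\mathcal Z_v}m_zg_z)^2}{\sum_{z\in\mathcal Z_v}m_z}.$$
*Then $\operatorname{tr}(D\,|\sum_zr_zg_z^2)\le\sum_v\max_{z\in\mathcal Z_v}m_z/r_z$, and for any numbers $\xi_v$,*
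$$\sum_v\sum_{z\in\mathcal Z_v}m_zg_z^2\le\sum_v\sum_{z\in\mathcal Z_v}m_z(g_z-\xi_v)^2+D.$$

*Proof.* Parts 1 and 2 are immediate in a $Q$-orthonormal eigenbasis. In part 3, the trace of the $v$-th summand is a weighted average of the ratios $m_z/r_z$. The last inequality holds because the weighted mean minimizes squared deviation. ∎

### 6.2 The Potential

Let $P$ be a positive probability vector on $E$, with marginals $P_u$ and $P_j$. Order the users of each item $j$ by increasing $\rho_v(j)$.

A *stage* is $z=(j,h)$, where $h\le d_j$ is a power of two. Whenever $z$ appears, $j$ and $h$ denote its components. Let $H_z$ consist of the first $h$ users of $j$, and $H_z^+$ of the first $\min\{2h,d_j\}$. A *pair* is $(z,v)$ with $v\in H_z$, also written $z\sim v$. Define
$$L_z=\log\big(\rho_{j,2h}^2(2h)^{10}\big),\qquad t_z=\frac{L_z}h+\frac1{\log^2(2h)},\qquad m_z=\frac{P_j}h,\qquad c_z=t_zm_z,$$
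$$\Lambda_v=P_v+\sum_{z\sim v}c_z,\qquad \mu_z=\Big(\sum_{v\in H_z^+}\sqrt{\Lambda_v}\Big)^2,\qquad\theta_z(v)=\sqrt{\Lambda_v/\mu_z}\quad(v\in H_z^+),$$
$$\sigma_z=2^{-L_z}\mu_z,\qquad w_z=\min\{1,(P_j/\sigma_z)^\eta\},\qquad\psi_z=\frac{\phi_{L_z}(P_j,\mu_z)}{C_1h^2}\le c_z.$$
Informally, $t_z$ is the time for which $j$ relies on its first $h$ users, and $\Lambda_v$ is the demand on user $v$. We have
$$\sum_ht_{(j,h)}\lesssim1,\qquad\sum_v\Lambda_v\lesssim1,\qquad\sum_j\sigma_{(j,h)}\lesssim h^{-9},\qquad\Lambda_v\ge c_z>\frac{P_j}{(2h)^3}\quad(z\sim v).\tag{4}$$
The first bound follows from (2) and the monotonicity of $\rho_{j,r}$ in $r$, and it implies the second. For the third, Cauchy–Schwarz gives $\sigma_z\le(2h)^{-9}\sum_{v\in\mathcal N(j)}\Lambda_v/\rho_v(j)^2$, and the positions on each list are distinct. The fourth follows from $t_z\ge1/\log^2(2h)$.

For each *block* $n\ge1$, write $K=2^n$ and $S=S_n=2^K$, so that $S_{n+1}=S_n^2$. A stage is *high* for $n$ if $h\ge S^{16}$. It is *far* for $n$ if it is high and $t_z\le K^{-10}$. For a set $J$ of pairs, put
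$$W_{v,n}=\sum_{z\sim v,\ z\text{ far}}c_z+K^{10}\sum_{z\text{ high},\ (z,v)\in J}c_z,$$
and define
$$\begin{aligned}\Phi_J={}&\sum_{e=(u,j)}\big[\phi_0(P_e,P_u)+\phi_0(P_e,P_j)\big]\\
&+\sum_{(z,v)}\Big[\frac{t_z}h\phi_0(P_j,\Lambda_v)+\frac1{h^2}\phi_{L_z}(P_j,\Lambda_v)+\psi_z\Big]\\
&+\sum_{v,n}\Big[\min\Big\{\frac{\Lambda_v}K,\ K\sum_{z\sim v,\ z\text{ far}}\psi_z\Big\}+K^{-11}(\Lambda_v:W_{v,n})\Big]\\
&+\sum_{(z,v)\notin J}2c_z+\sum_{(z,v)\in J}(2h)^{-21}\Lambda_v.\end{aligned}$$
The potential is $\Phi=\min_J\Phi_J$. By (4), $0\le\Phi\le\Phi_\emptyset\lesssim1$.

Fix a minimizing $J$ at $P$. Adding $(z,v)$ to a set of pairs raises the third line by an amount between $0$ and $\sum_nc_z/K=c_z$, since $\alpha:\beta$ is increasing and 1-Lipschitz in $\beta$. Minimality therefore gives
$$\Lambda_v<(2h)^{21}c_z\ \Longrightarrow\ (z,v)\in J\ \Longrightarrow\ \Lambda_v\le2(2h)^{21}c_z.\tag{5}$$

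Call $v$ *free* at block $n$ if $W_{v,n}\ge K^{-2}\Lambda_v$, and *busy* otherwise. For each pair, define
$$a_{zv}=1+\sum_nK\,\mathbf 1\{v\text{ busy at }n,\ z\text{ far for }n\},\qquad a_z=\frac1h\sum_{v\in H_z}a_{zv}.$$
Finally, abbreviate $g_j=\langle P_j\rangle$, $b_u=\langle P_u\rangle$ and $\xi_v=\langle\Lambda_v\rangle$.

**Lemma 4.** *$\Phi$ has curvature $cQ$ at $P$, where*
$$\begin{aligned}Q(f)={}&\sum_{e=(u,j)}P_e\Big[\Big(\frac{P_e}{P_u}\Big)^\eta(f_e-b_u)^2+\Big(\frac{P_e}{P_j}\Big)^\eta(f_e-g_j)^2\Big]\\
&+\sum_{(z,v)}\Big[c_zw_0(P_j,\Lambda_v)+\frac{w_zm_z}h\Big](g_j-\xi_v)^2\\
&+\sum_za_zw_zm_z\sum_{v\in H_z^+}\theta_z(v)(g_j-\xi_v)^2\\
&+\sum_n\sum_{v\text{ free at }n}K^{-21}\Lambda_v(\xi_v-\langle W_{v,n}\rangle)^2.\end{aligned}\tag{6}$$

*Proof.* Apply Lemma 2 to $\Phi_J$ term by term, with three observations.

- For $z\sim v$ we have $2^{-L_z}P_j\le\Lambda_v\le\mu_z$. Hence $w_{L_z}(P_j,\Lambda_v)$ and $w_{L_z}(P_j,\mu_z)$ are at least $w_z$.
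- If $v$ is busy at $n$, then $K\sum_{z\sim v,\,z\text{ far}}\psi_z\le KW_{v,n}<\Lambda_v/K$. The second entry then attains the minimum, so $\psi_z$ has total coefficient at least $ha_z$.
- If $v$ is free at $n$, then $K^{-2}\le W_{v,n}/\Lambda_v\le2K^{10}$, which gives the last line. ∎

### 6.3 The Algorithm and Its Performance

Given $P$, each user $v$ distributes sampling rate among her items in three ways.

1. She gives rate 1 to the first item on her list.
2. She distributes one unit according to the joint allocation that maximizes $\sum_jP_j\log x_j^\circ$, where $x_j^\circ$ is the total that $j$ receives in this way.
3. For each $z\sim v$, she gives item $j$ the rate
$$x_{zv}=\frac{c_z}{\Lambda_v}+\sum_n\frac{Km_z}{\Lambda_v}\mathbf 1\{v\text{ busy at }n,\ z\text{ high but not far for }n,\ (z,v)\in J\}.$$

The stages counted at a busy block have $m_z<K^{10}c_z$, so their $m_z$ sum to at most $W_{v,n}<K^{-2}\Lambda_v$. Each user therefore gives out at most $3+\sum_n1/K=4$. Let $x_j$ be the total rate that item $j$ receives.

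For a prior on a hidden edge $e^*=(u^*,j^*)$ and the values $V$, we use the following policy.

> **Algorithm 1: Exploration via Posterior Demand**
>
> 1. Before each visit, compute the posterior law $P$ of $e^*$ and the rates above.
> 2. Show the visitor each item with probability one quarter of the rate she gives it. With the remaining probability, show any neighboring item and ignore its rating.
> 3. Replace the rating $Y$ by a Bernoulli$((1+Y)/3)$ bit, and update the posterior using that bit only.
> 4. At the end, choose a visit uniformly at random. Using the posterior held just before it, set $\hat\jmath(u)=j$ with probability $P_{(u,j)}/P_u$.

The analysis rests on the following inequality. Define $\ell_j(f)=\sum_{e=(u,j)}P_e(f_e-b_u)$, the sum being over the edges at $j$.

**Proposition 2.** *For any vectors $f^j\in\mathbb R^E$, one for each item,*
$$\Big(\sum_j\ell_j(f^j)\Big)^2\lesssim\sum_jx_jQ(f^j).$$

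*Proof of the upper bound in Theorem 1.* Consider the game in which the adversary picks $(u^*,j^*)\in E$ and $V$, and the loss is $\mathbb E[V(j^*)-V(\hat\jmath(u^*))]$. There are finitely many deterministic algorithms, and the loss is continuous in $V$. By the minimax theorem, it suffices to bound the loss for every finitely supported prior. By perturbation, we may assume that each edge has positive prior probability.

Run Algorithm 1. Before visit $s$, let $f^j_e=\mathbb E[V(j)\mid e^*=e,\text{ history}]$. The conditional loss of the output rule based on the current posterior is
$$\mathcal R_s=\sum_j\ell_j(f^j).$$

Suppose a bit is recorded for item $j$. Each outcome has probability in $[\frac13,\frac23]$ under every hypothesis. The posterior therefore becomes $P(1+f)$, with $f\in[-\frac12,1]^E$ and $\mathbb Ef=0$. Up to an additive constant, $f=\pm f^j/(3\omega)$, where $\omega$ is the probability of the observed outcome. Since $Q$ is unchanged by adding constants, $Q(f)\ge Q(f^j)/4$.

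A bit is recorded for $j$ with probability $x_j/(4n_U)$. By Lemma 4 and Proposition 2, the conditional expected decrease of $\Phi$ at visit $s$ is at least $c\mathcal R_s^2/n_U$. As $0\le\Phi\lesssim1$, we get $\sum_s\mathbb E\mathcal R_s^2\lesssim n_U$. Averaging over the $Tn_U$ visits and applying Cauchy–Schwarz bounds the loss by $C/\sqrt T$. Lemma 1 completes the proof. ∎

### 6.4 Proof of Proposition 2

We use $Q$ only as an upper bound for its terms. We may therefore add $\delta\|f\|^2$ to make it positive definite, and let $\delta\to0$ at the end.

For $p>0$, define
$$A_p=\{j:P_j/x_j>p\},\qquad B_p=\sum_{j\in A_p}\ell_j^2/P_j.$$
By (2), every $x_j\ge1$. In the second allocation, optimality forces each user to serve only those of her items that maximize $P_j/x_j^\circ$. Hence $\sum_v\max_{j\in\mathcal N(v)}P_j/x_j^\circ=\sum_jP_j=1$. It follows that
$$P_j>p\ \ (j\in A_p),\qquad\int_0^\infty|A_p|\,dp\le1,\qquad\int_0^\infty|\mathcal N(A_p)|\,dp\le1.\tag{7}$$

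**Lemma 5.** *For each block $n$ and each $p>0$, there are a subspace $X_{n,p}\subseteq\mathbb R^E$ and a nonnegative quadratic form $M_{n,p}$ on it such that $B_p\le C_2S_nQ+M_{n,p}$ on $X_{n,p}$. Here $C_2$ is universal, and*
$$\int_0^\infty\operatorname{codim}X_{n,p}\,dp\lesssim S_n^{-3},\qquad\sum_n\int_0^\infty\operatorname{tr}(M_{n,p}|Q)\,dp\lesssim1.$$

We first deduce the proposition. Let $R_j=\sup_{f\ne0}\ell_j(f)^2/Q(f)$. By Cauchy–Schwarz it suffices to bound $\sum_jR_j/x_j$, which equals $\int\operatorname{tr}(B_p|Q)\,dp$ by Lemma 3(1).

Let $\nu_p(s)$ count the eigenvalues of $B_p$ relative to $Q$ that exceed $s$. Always $\nu_p(s)\le|A_p|$. For $s\ge C_2S_n$, the min–max principle bounds $\nu_p(s)$ by $\operatorname{codim}X_{n,p}$ plus the number of eigenvalues of $M_{n,p}$ above $s-C_2S_n$. Integrating over $[0,C_2S_1]$ and the intervals $[C_2S_n,C_2S_n^2]$ gives
$$\operatorname{tr}(B_p|Q)\le C_2S_1|A_p|+\sum_n\big[C_2S_n^2\operatorname{codim}X_{n,p}+\operatorname{tr}(M_{n,p}|Q)\big].$$
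By (7) and Lemma 5, the integral over $p$ is bounded by a universal constant. This proves Proposition 2.

*Proof of Lemma 5.* Fix $n$. We pass to smaller subspaces a bounded number of times. The *cost* of such a restriction is the integral of its codimension over $p$, and each will cost $O(S^{-3})$. All sets, forms and subspaces below can be taken piecewise constant in $p$. Each inequality is asserted on the subspace constructed so far. We repeatedly use that any fixed power of $K$ is $O(\sqrt S)$.

**Step 1: Classifying the items.** Call user $v$ *heavy* if $\Lambda_v\ge S^3p$. Impose $\xi_v=b_v=0$ for all heavy users. By (4), this costs $O(S^{-3})$.

Call item $j$ *faint* if $P_j<S^{-4}h^8\sigma_z$ for one of its stages. By (4), faint items have total probability $O(S^{-4})$. Impose $\ell_j=0$ for faint $j\in A_p$, at cost $O(S^{-4})$. For every other item, all stages have $w_z\ge S^{-4\eta}$, and $w_z=1$ when $h\ge\sqrt S$.

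Call a stage *anchored* if $\theta_z$ gives weight at least $\frac12$ to heavy users. The third line of (6) yields
$$\sum_{z\text{ anchored}}a_zw_zm_zg_j^2\le2Q.\tag{8}$$
If $z$ is not anchored, then $\sqrt{\mu_z}\le4h\sqrt{S^3p}$. If also $h\le S^3$, every $v\in H_z^+$ therefore satisfies
$$\Lambda_v\le16S^9p.\tag{9}$$

Divide the non-faint items of $A_p$ into four classes.

- *Easy:* the first anchored stage has $h<\sqrt S$.
- *Critical:* the first anchored stage, denoted $z(j)$, has $\sqrt S\le h\le S^3$.
- *Wide:* no stage with $h\le S^3$ is anchored, and $d_j\ge S^3$. Put $z(j)=(j,S^3)$.
- *Narrow:* no stage is anchored, and $d_j<S^3$.

For critical and wide items, (9) holds on $H_{z(j)}$, which is the set $H^+$ of the preceding stage. For narrow items it holds on all of $\mathcal N(j)$.

**Step 2: Removing the user averages.** For $e=(u,j)$ put $q_e=P_e/P_j$, so that $\ell_j/P_j=\sum_uq_e(g_j-b_u)$. If $j\in A_p$ and $u$ satisfies (9), then $P_e/P_u\ge q_e/(16S^9)$. Summing over such edges, the first line of (6) gives
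$$\sum_eP_eq_e^\eta(g_j-b_u)^2\lesssim S^{9\eta}Q.\tag{10}$$

For a narrow item, Cauchy–Schwarz and $\sum_uq_e^{1-\eta}\le d_j^\eta$ give $\ell_j^2/P_j\le d_j^\eta\sum_uP_eq_e^\eta(g_j-b_u)^2$. Narrow items thus contribute $O(SQ)$ to $B_p$.

For the other three classes, write $\ell_j/P_j=g_j-\sum_{u\text{ not heavy}}q_eb_u$, and split the sum at $q_e=S^{-4}$. The edges with $q_e\ge S^{-4}$ satisfy
$$P_j\Big(\sum q_eb_u\Big)^2\le\sum P_eb_u^2\le2P_jg_j^2+2S^{4\eta}\sum P_eq_e^\eta(g_j-b_u)^2.$$
On the edges with $q_e<S^{-4}$, compare $\sum_jP_j(\sum_uq_eb_u)^2$ with $\sum_eP_eq_e^\eta b_u^2$, as forms in the variables $b_u$. The relative trace is
$$\sum_u\frac{\sum_jP_eq_e}{\sum_jP_eq_e^\eta}\le S^{-3}|\mathcal N(A_p)|.$$
By Lemma 3(2) and (7), a restriction of cost at most $S^{-3}$ makes the first form at most the second. By (10), the second is $\lesssim SQ+\sum_jP_jg_j^2$, summed over these three classes. Altogether,
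$$B_p\lesssim SQ+\sum_{j\text{ easy, critical or wide}}P_jg_j^2.\tag{11}$$

**Step 3: Easy and wide items.** By (8), easy items contribute $O(S^{1/2+4\eta}Q)$ to (11).

For a critical or wide item, with $z=z(j)$ and $v\in H_z$, (4) and (9) give $w_0(P_j,\Lambda_v)\gtrsim S^{-9\eta}$. Also $t_z\gtrsim K^{-2}$. The second line of (6) then shows that
$$\sum_{j\text{ critical or wide}}\ \sum_{v\in H_{z(j)}}m_{z(j)}(g_j-\xi_v)^2\lesssim SQ.\tag{12}$$

Apply Lemma 3(3) to the stages $z(j)$ of wide items, with $\mathcal Z_v$ consisting of those with $v\in H_z$, and with $r_z=P_j$. It gives $\sum_{\text{wide}}P_jg_j^2\le CSQ+D$, where $D$ has trace at most $S^{-3}|\mathcal N(A_p)|$ relative to the left side. At cost $2S^{-3}$, we make $D$ at most half the left side. Wide items then contribute $O(SQ)$.

**Step 4: Critical items and busy users.** For a critical item with $z=z(j)$, let
$$H_z^\circ=\{v\in H_z:\ a_{zv}\le4a_z,\ \ x_{zv}\le4x_j/h\}.$$
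By Markov's inequality, $|H_z^\circ|\ge h/2$. Every $v\in H_z^\circ$ satisfies
$$p<P_j/x_j\le4m_z/x_{zv}\le4\Lambda_v/t_z\lesssim K^2\Lambda_v.\tag{13}$$

Now let $\mathcal Z_v$ be the set of these critical stages with $v\in H_z^\circ$. Then $\sum_{z\in\mathcal Z_v}m_z\lesssim K^2\Lambda_v$. Let $\mathcal F$ be the set of free, non-heavy users with $\mathcal Z_v\ne\emptyset$, and put
$$\Xi=\sum_{v\in\mathcal F}\Lambda_v\xi_v^2.$$
Use Lemma 3(3) at the busy users, and $g_j^2\le2(g_j-\xi_v)^2+2\xi_v^2$ at the free users. With (12), this gives
$$\sum_{j\text{ critical}}P_jg_j^2\lesssim SQ+D_{n,p}+K^2\Xi,\tag{14}$$
where $D_{n,p}$ is the form of Lemma 3(3) for the busy users. By (8), in which $w_z=1$ for critical stages,
$$\operatorname{tr}(D_{n,p}|Q)\lesssim\sum_{v\text{ busy},\ \mathcal Z_v\ne\emptyset}\ \max_{z\in\mathcal Z_v}\frac1{a_z}.$$

We sum this bound over blocks. Fix $v$, and let $n$ be the $i$-th block at which $v$ is busy. If $i\le5$, the term of $v$ is at most $\mathbf 1\{v\in\mathcal N(A_p)\}$.

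If $i>5$, let $n'$ be the $(i-5)$-th such block, so that $i-5\le n'\le n-5$. Each $z\in\mathcal Z_v$ is high for $n'$, because $h\ge\sqrt{S_n}\ge S_{n'}^{16}$. By (9) and (4), $\Lambda_v\le16h^{18}P_j<(2h)^{21}c_z$, so $(z,v)\in J$ by (5). There are two cases.

- If $z$ is far for $n'$, then $a_z\ge a_{zv}/4\ge2^{n'}/4$.
- Otherwise $x_{zv}\ge2^{n'}m_z/\Lambda_v$, and (13) forces $p\le4\cdot2^{-n'}\Lambda_v$.

For every $i$, the term of $v$ is therefore at most
$$C2^{-i}\,\mathbf 1\{v\in\mathcal N(A_p)\}+\mathbf 1\{p\le C2^{-i}\Lambda_v\}.$$
Summing over $i$ and $v$, and integrating with (4) and (7), we obtain
$$\sum_n\int\operatorname{tr}(D_{n,p}|Q)\,dp\lesssim1.\tag{15}$$

**Step 5: Free users.** It remains to control $\Xi$. Each $v\in\mathcal F$ satisfies $p/K^2\lesssim\Lambda_v<S^3p$. The last line of (6) and the inequality $W_{v,n}\ge K^{-2}\Lambda_v$ give
$$\Xi\lesssim K^{21}Q+M',\qquad M'=K^4M_{\rm far}+K^{24}M_J,\tag{16}$$
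where
$$M_{\rm far}=\sum_{v\in\mathcal F}\frac1{\Lambda_v}\Big(\sum_{z\sim v,\ z\text{ far}}c_zg_j\Big)^2,\qquad M_J=\sum_{v\in\mathcal F}\frac1{\Lambda_v}\Big(\sum_{z\text{ high},\ (z,v)\in J}c_zg_j\Big)^2.$$
These sums involve all items, including those that are faint or outside $A_p$. We first bound both traces relative to $Q'=Q+S^{-4}\Xi$. Every stage involved has $h^{-1/4}\le S^{-4}$.

*The form $M_J$.* For a high stage $z$, let $k_z$ count the users $v\in\mathcal F$ with $(z,v)\in J$. For such pairs, (4) and (5) give $h^{-3}P_j\lesssim\Lambda_v\lesssim h^{20}P_j$, and so $w_0(P_j,\Lambda_v)\gtrsim h^{-1/4}$. Summing the inequality
$$c_zh^{-1/4}g_j^2\le2c_zh^{-1/4}(g_j-\xi_v)^2+2S^{-4}c_z\xi_v^2$$
over these pairs gives $\sum_zk_zc_zh^{-1/4}g_j^2\lesssim Q'$. By Cauchy–Schwarz and Lemma 3(1),
$$\operatorname{tr}(M_J|Q')\lesssim\sum_{v\in\mathcal F}\frac1{\Lambda_v}\sum_{z\text{ high},\ (z,v)\in J}\frac{c_zh^{1/4}}{k_z}\lesssim\frac{K^2}p\sum_{z:\,k_z>0}c_zh^{1/4}.$$
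The condition $k_z>0$ confines $p$ to a range $ch^{-4}P_j\le p\le Ch^{21}P_j$. Also $\sum_jc_{(j,h)}\lesssim1/h$. Hence, summing over powers of two,
$$\int\operatorname{tr}(M_J|Q')\,dp\lesssim K^2\sum_{h\ge S^{16}}h^{-3/4}\log h\lesssim1/S.\tag{17}$$

*The form $M_{\rm far}$.* For a far stage $z$ and $v\in H_z$, put
$$\gamma_{zv}=\frac{w_zm_z}h\Big(1+\sqrt{h\theta_z(v)}\Big),\qquad\Gamma_z=\sum_{v\in\mathcal F\cap H_z}\gamma_{zv}+w_zm_z\mathbf 1\{z\text{ anchored}\}.$$
The number $\gamma_{zv}$ is at most $2w_zm_z(1/h+\theta_z(v))$, which is at most twice the coefficient of $(g_j-\xi_v)^2$ that $z$ contributes to (6). Since $t_z\gtrsim h^{-1/4}$, we also have $\gamma_{zv}\le2m_z/\sqrt h\lesssim S^{-4}c_z$. Splitting $g_j$ as above and using (8), we get $\sum_{z\text{ far}}\Gamma_zg_j^2\lesssim Q'$. Therefore
$$\operatorname{tr}(M_{\rm far}|Q')\lesssim\sum_{z\text{ far}}c_z^2I_z(p),\qquad I_z(p)=\frac1{\Gamma_z}\sum_{v\in\mathcal F\cap H_z}\frac1{\Lambda_v},$$
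with $I_z(p)=0$ when the sum is empty.

Put $\zeta=\mu_z/h^2$, so that $h\theta_z(v)=\sqrt{\Lambda_v/\zeta}$. If $p\le\zeta/(16S^3)$, each non-heavy user in $H_z^+$ has $\theta_z(v)<1/(4h)$. Then $z$ is anchored and $\Gamma_z\ge w_zm_z$. A user belongs to $\mathcal F$ only when $p\lesssim K^2\Lambda_v$, so this range contributes $O(K^2h/(w_zm_z))$ to $\int I_z\,dp$.

For larger $p$, we use
$$I_z(p)\le\max_{v\in\mathcal F\cap H_z}\frac1{\Lambda_v\gamma_{zv}}\lesssim\frac{K^2h}{w_zm_z}\cdot\frac1{p\,\big(1+(p/(K^2\zeta))^{1/4}\big)}.$$
The integral of the last factor over $p>\zeta/(16S^3)$ is $O(\log(16S^3K^2))=O(K)$. Thus $\int I_z\,dp\lesssim K^3h/(w_zm_z)$.

Now $P_j/w_z\le P_j+\sigma_z$, and far stages have $t_z\le K^{-10}$. By (4),
$$\int\operatorname{tr}(M_{\rm far}|Q')\,dp\lesssim K^3\sum_{z\text{ far}}t_z^2(P_j+\sigma_z)\lesssim K^{-7}.\tag{18}$$

*Returning from $Q'$ to $Q$.* By (17) and (18), $\int\operatorname{tr}(M'|Q')\,dp\lesssim K^{-3}$. By Lemma 3(2), a restriction of cost $O(S^{-4})$ ensures that $M'\le cS^4Q'$, for a sufficiently small universal $c$. Then (16) gives $S^{-4}\Xi\le CQ+\frac12Q'$, and hence $Q'\lesssim Q$. On this final subspace,
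$$K^2\Xi\lesssim SQ+K^2M',\qquad\int\operatorname{tr}(K^2M'|Q)\,dp\lesssim1/K.\tag{19}$$

Combining (11), Step 3, (14) and (19), we have $B_p\le C_2SQ+M_{n,p}$ with $M_{n,p}=C(D_{n,p}+K^2M')$. The required bound on the traces follows from (15), (19) and $\sum_n1/K=1$. ∎

## Appendix A. Converse Results

### A.1 From Sampling Frequencies to Lists

We use a standard consequence of flow integrality. Given weights in $[0,1]$ on the edges of a bipartite graph, there is a subgraph in which each degree is the floor or the ceiling of the weighted degree.

**Lemma 6.** *For each user $v$, let $\pi_v$ and $p_v$ be nonnegative vectors on $\mathcal N(v)$, each with sum at most 1. Put $X_j(s)=\sum_{v\in\mathcal N(j)}\min\{1,s\pi_v(j)\}$. Let $b\ge2$, and suppose each item has an integer $k_j\ge0$ with*
$$\min_{v\in\mathcal N(j)}p_v(j)\ge b^{-k_j-1},\qquad\sum_{0\le k<k_j}\min\Big\{1,\frac1{X_j(b^{k+1})}\Big\}\le B.$$
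*Then $\kappa\lesssim d^*+(B+1)\log b$.*

*Proof.* For $k\ge0$, round the weights $\min\{1,b^{k+1}\pi_v(j)\}$ to a subgraph. Add all edges with $p_v(j)\ge b^{-k-1}$, and call the result $E_k$. Each user has at most $3b^{k+1}$ edges in $E_k$.

Each user first lists her items in an assignment of makespan $d^*$. She then lists those in $E_0,E_1,\dots$, skipping repeats. An edge of $E_k$ receives position at most $d^*+6b^{k+1}$.

Fix $j$, and let $k(r)$ be the first $k$ for which $j$ has at least $\min\{r,d_j\}$ edges in $E_k$. Then $k(r)\le k_j$ and $\log\rho_{j,r}\lesssim\log d^*+(k(r)+1)\log b$. If $k<k(r)$, then $X_j(b^{k+1})<r$. Hence
$$\sum_r\frac{k(r)}{r^2}\le\sum_{k<k_j}\ \sum_{r>X_j(b^{k+1})}\frac1{r^2}\le2B.$$
Since $\rho_{j,1}\le d^*$, the claim follows. ∎

### A.2 Proof of Theorem 2

Let $\mathbb P_0$ be the law of the interaction when all values are $\frac12$. Under $\mathbb P_0$, let $T\pi_v(j)$ be the expected number of times that $v$ is shown $j$, and let $p_v(j)=\mathbb P_0(\hat\jmath(v)=j)$. Fix $j$, and let $\mathbb P_\pm$ be the laws when its value is changed to $\frac12\pm\Delta$. For every $u\in\mathcal N(j)$, the hypothesis gives
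$$\mathbb P_+(\hat\jmath(u)=j)\ge0.9,\qquad\mathbb P_-(\hat\jmath(u)=j)\le0.1.$$

**The makespan.** One of $\mathbb P_\pm$ is at total variation distance at least $0.4$ from $\mathbb P_0$. The relative entropy of $\mathbb P_0$ with respect to either is $O(\Delta^2TX_j(1))$. Pinsker's inequality gives $1/X_j(1)\lesssim T\Delta^2$.

Since $\sum_jX_j(1)=n_U\le n_I$, it follows that $T\Delta^2\gtrsim1$. Rounding the weights $\pi_v(j)/X_j(1)$ then gives $d^*\lesssim T\Delta^2$.

**The growth of the odds.** Let $k_j$ be the least $k\ge0$ with $2^{k+1}\min_{u\in\mathcal N(j)}p_u(j)>0.4$. It is finite by absolute continuity, and $\min_up_u(j)\ge5^{-k_j-1}$.

Let $\mathcal L$ be the likelihood-ratio process of $\mathbb P_+$ with respect to $\mathbb P_0$. Each rating of $j$ multiplies it by $1\pm2\Delta$. *Phase $k$* starts when $\mathcal L$ first reaches $2^k$. It is completed when $\mathcal L$ first reaches $2^{k+1}$, and otherwise lasts to the end.

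For $k<k_j$, choose $u\in\mathcal N(j)$ with $2^{k+1}p_u(j)\le0.4$. A change of measure shows that phase $k$ is completed with $\mathbb P_+$-probability at least $0.9-0.4=\frac12$. At completion $\mathcal L\le3\cdot2^k$, so the $\mathbb P_0$-probability of completion is at least $2^{-k}/6$. A completed phase raises $\mathcal L$ by at least $2^{k-1}$.

Under $\mathbb P_+$, let $n_U\tau_k$ be the expected number of visits in phase $k$. Let $n_{v,k}$ be the expected number of those at which $v$ is shown $j$. The second moment of the increment of the $\mathbb P_0$-martingale $\mathcal L$ over the phase is at least $2^k/24$. Summing conditional variances and changing measure bounds it above by $4\Delta^22^{k+1}\sum_vn_{v,k}$. Hence
$$\sum_vn_{v,k}\ge\frac1{192\Delta^2}.$$

Visitors are independent of the past, and $\mathcal L<2^{k+1}$ before each visit of the phase. With $s_k=\tau_k/T+2^{-k}$, this gives
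$$n_{v,k}\le\min\{\tau_k,\ 2^{k+1}T\pi_v(j)\}\le Ts_k\min\{1,\ 5^{k+1}\pi_v(j)\}.$$
Since $\sum_ks_k\le3$, we obtain $\sum_{k<k_j}1/X_j(5^{k+1})\le576\,T\Delta^2$. Lemma 6 with $b=5$ completes the proof. ∎

### A.3 Proof of Theorem 3

Define $\pi_v$ and $p_v$ as above, now with all values equal to $\delta$. Let $\mathbb P_j$ be the law when $j$ has value 1. The hypothesis gives $\mathbb P_j(\hat\jmath(u)=j)\ge\delta$ for all $u\in\mathcal N(j)$. A history with $k$ ratings of $j$, all equal to 1, has likelihood ratio $\delta^{-k}$.

Let $k_j$ be the largest $k$ such that $j$ receives at least $k$ ratings with $\mathbb P_j$-probability at least $\delta/2$. With $\mathbb P_j$-probability at least $\delta/2$, we have $\hat\jmath(u)=j$ and $j$ receives at most $k_j$ ratings. Hence $p_u(j)\ge\delta^{k_j+1}/2\ge b^{-k_j-1}$, where $b=2/\delta$.

Let phase $k$ consist of the visits preceded by exactly $k$ ratings of $j$. Define $\tau_k$, $n_{v,k}$ and $s_k$ as before, under $\mathbb P_j$. For $k<k_j$,
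$$\frac\delta2\le\sum_vn_{v,k}\le\sum_v\min\{\tau_k,\ \delta^{-k}T\pi_v(j)\}\le Ts_kX_j(b^{k+1}).$$
Thus Lemma 6 applies with $B=6T/\delta$.

Each user has at most $2/\delta$ items with $k_j=0$, since these have $p_u(j)\ge\delta/2$. Every other item has $X_j(1)\ge\delta/(2T)$, by the case $k=0$ above. Rounding as in A.2 gives $d^*\lesssim(T+1)/\delta$, and the theorem follows. ∎

## Appendix B. Proof of Proposition 1

The bound $d^*\le\kappa$ is immediate from (1). For the upper bound, note that $Z_{\max}\ge n_I/n_U\ge1$. Apply Lemma 6 with
$$b=2,\qquad\pi_v(j)=p_v(j)=\frac1{d_jZ_{\max}},\qquad k_j=\lceil\log(d_jZ_{\max})\rceil.$$
For $k<k_j$ we have $X_j(2^{k+1})\ge2^k/Z_{\max}$, so we may take $B\lesssim1+\log Z_{\max}$.

In the first graph, fewer than $n$ items occupy a position smaller than $n/m$ on some hub's list. Some item therefore has $\rho_{j,2}\ge n/m$, and $\kappa\ge\frac14\log(n/m)$. The general upper bound matches this.

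In the second graph, the last item on the hub's list has $\rho_{j,r}=n$ for all $r>m$. Hence $\kappa\ge1+(\log n)/(m+1)$. For the matching upper bound, let the $i$-th user of each group list its items in a fixed order, cyclically shifted by $2i$. Then $\rho_{j,r}\le2r$ for $r\le m$, and $\rho_{j,r}\le n$ for all $r$. ∎
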